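# Tight convergence rates for K-step model averaging with Adam, without a stepsize condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—The AAVG algorithm of Cong et al. lets $P$ learners take $K$ local steps in each of $N$ rounds. It is run with adaptive batch sizes and averaged Adam states, but its convergence theorem covers only plain SGD steps with a fixed batch size and a restricted stepsize. We bound the same expected squared gradient norm for the version with Adam and adaptive batches. The bound holds for every stepsize under affine variance, and it needs no clipping, bounded gradients or higher moments.**

**Matching lower bounds show a transition where $\gamma K$ crosses $\epsilon$, for stepsize $\gamma$ and stability constant $\epsilon$. Across it the stepsize-induced error grows by a factor of $K$. For $P\ge2$ and $K$ above a constant, the best worst-case rate over all stepsizes is, up to logarithms,**

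$$\min\Big\{\frac1{\sqrt N},\ \ \frac1{\sqrt{PKN}}+\frac1{(\epsilon KN^2)^{1/3}}+\frac1{\epsilon N}\Big\}.$$

**Averaging therefore gives linear speedup when $\epsilon^2N\ge P^3K$. When $\epsilon^2N\le1$, it is worse than a single learner by a factor of $\sqrt K$.**

## I. Introduction

Periodic model averaging is a common way to cut communication in distributed training. With SGD as the local optimizer, its nonconvex behavior has been studied at length (e.g., see [22], [17], [12]). In practice the local optimizer is often Adam [16].

Cong et al. [6] proposed AAVG, which enlarges the batch size when validation accuracy stalls and averages both Adam moments together with the weights. Their Theorem 1 leaves out both features. It also ties the stepsize to smoothness and noise constants, although Adam was chosen to avoid such tuning.

Later analyses of local adaptive methods need additional conditions. Some assume bounded stochastic gradients (e.g., see [4], [18]). The closest work is that of Cheng and Glasgow [5], extended in [13] to separate averaging intervals. They average the same states as AAVG and prove linear speedup with high probability. Their result uses gradient clipping, a tuned stepsize and noise moments of order at least four, and it bounds a preconditioned gradient norm. It also exploits weak convexity, which we do not. Pan et al. [19] obtain parameter-agnostic linear speedup for a different, clipped method. For one learner, unbounded gradients and noise with only two moments are well understood (e.g., see [9], [20], [15], [14]).

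We make two contributions. The first is a guarantee for unclipped AAVG with Adam, in the metric and noise model of [6], for all stepsizes and all rules that increase the batch size. The second is a lower bound that matches this guarantee on both sides of a stepsize threshold. Above the threshold the main source of error is the averaging step itself. To our knowledge, neither result appears in the earlier literature.

Section II describes the algorithm and the assumptions; Section III proves the upper bound; Section IV proves the lower bounds; Section V derives the speedups; and Section VI concludes.

## II. Model averaging with the customized Adam optimizer

### A. The algorithm

We minimize $F:\mathbb R^d\to\mathbb R$. The coordinates are partitioned into $b$ blocks, with one second-moment estimate per block. Ordinary Adam has $b=d$, and its scalar variant has $b=1$. We write $|\cdot|$ for the Euclidean norm of a block and $\|\cdot\|$ for that of a full vector. Each learner takes $T=NK$ steps in total.

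**Algorithm 1** AAVG with customized Adam $(K,N,P,B,\gamma,\epsilon,\beta_1)$

```
 1: initialize w̃_1;  m ← 0;  v_i ← ε² for every block i;  β₂ ← 1 − 1/T
 2: for n = 1, ..., N do
 3:     choose a batch size B_n ≥ B from the history so far
 4:     for j = 1, ..., P in parallel do
 5:         (w^j, m^j, v^j) ← (w̃_n, m, v)
 6:         for k = 1, ..., K do
 7:             g ← mean of B_n fresh stochastic gradients at w^j
 8:             m^j ← β₁ m^j + (1 − β₁) g
 9:             v_i^j ← β₂ v_i^j + (1 − β₂) |g_i|²      for every block i
10:             w_i^j ← w_i^j − γ m_i^j / sqrt(v_i^j)   for every block i
11:         end for
12:     end for
13:     (w̃_{n+1}, m, v) ← (1/P) Σ_j (w^j, m^j, v^j)
14: end for
```

Line 3 includes the validation-driven rule of [6], and line 13 is their customization of Adam. The update is $m/\sqrt v$, without bias correction. As in [20], the stability constant enters through the initial value of $v$. The choice $\beta_2=1-1/T$ is the usual finite-horizon one (e.g., see [7], [14]).

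Throughout, $\beta_1\in[0,1)$ is fixed, $\alpha=1-\beta_1$, and $T\ge\max\{2,1/\alpha\}$. Positive constants $c,C$, and those hidden by $\lesssim$, depend only on $\beta_1$.

### B. Assumptions and the earlier bound

We use the assumptions of [6], taking the open set in their Assumption 2 to be $\mathbb R^d$.

**Assumption 1.** $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** $F\ge F^*$ on $\mathbb R^d$.

**Assumption 3.** The stochastic gradient $g(\mathbf w;\xi)$ has mean $\nabla F(\mathbf w)$.

**Assumption 4.** $\mathbb E\|g(\mathbf w;\xi)-\nabla F(\mathbf w)\|^2\le M+M_V\|\nabla F(\mathbf w)\|^2$.

Set $\Delta=F(\widetilde{\mathbf w}_1)-F^*$ and

$$\mathcal E=\mathbb E\frac1N\sum_{n=1}^N\|\nabla F(\widetilde{\mathbf w}_n)\|^2,\qquad \sigma^2=\frac MB,\qquad \bar\sigma^2=\mathbb E\frac1N\sum_{n=1}^N\frac M{B_n},\qquad \rho=1+\frac{M_V}B .$$

For plain SGD steps of size $\eta$ and $K\ge2$, Theorem 1 of [6] states a bound on $\mathcal E$ of order

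$$\frac{\Delta}{\eta T}+L\eta\sigma^2\Big(\frac1P+L\eta K\Big),\tag{1}$$

under a condition linking $\eta$, $K$ and $B$. No proof is given there. Zhou and Cong [22] prove a related bound for $L\eta K$ at most a constant.

## III. Convergence for arbitrary stepsizes

### A. The guarantee

Define

$$\iota=\log\Big(e\rho bT\Big(1+\frac{\sigma^2+L\Delta+L^2\gamma^2}{\epsilon^2}\Big)\Big),\qquad D=b\iota,\qquad K'=\rho(K+D\iota).$$

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 satisfies*

$$\mathcal E\lesssim(\epsilon+\bar\sigma)W+\rho W^2$$

*with the following choices of $W$.*

*(a) For all $\gamma,\epsilon>0$,*

$$W=\frac\Delta{\gamma T}+D\Big(L\gamma K'+\frac\sigma{\sqrt T}\Big).$$

*(b) If $L\gamma K'\le c\,\epsilon$,*

$$W=\frac\Delta{\gamma T}+D\Big(\frac{L\gamma}P+\frac{L^2\gamma^2K'}\epsilon+\frac{\sigma^2}{\epsilon T}\Big).$$

To compare with (1), take $b=1$, $B\ge M_V$, $\epsilon=\sigma$ and $\gamma=\eta\epsilon$. Then $(\epsilon+\bar\sigma)W$ in part (b) equals (1) plus $\sigma^2/T$, up to logarithms. Part (a) has no analogue for plain SGD, which diverges geometrically on quadratics when $L\eta>2$.

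The proof borrows three single-learner devices: the surrogate denominator of [21], the shifted iterate for momentum (e.g., see [11]), and higher moments of the normalized gradient energy [14]. The additional work is to keep the factor $1/P$ when the denominators differ across learners and are then averaged.

### B. Normalized gradients

Let $\theta=1/T$ and $\beta=\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$. At global step $t$, multiply $g$, $m$ and $\sqrt v$ by $\kappa=\beta_2^{-t/2}\in[1,2]$, and call the results $x$, $p$ and $s$. Suppressing the round $n$, learner $j$ and block $i$, a local step reads

$$p_k=\beta p_{k-1}+\alpha x_k,\qquad s_k^2=s_{k-1}^2+\theta|x_k|^2,\qquad w_k=w_{k-1}-\gamma r_k,\qquad r_k=p_k/s_k .$$

We always have $s_k\ge\epsilon$. Index $0$ denotes the common state at the start of the round, an overline denotes the mean over learners, and $+$ denotes the state after averaging. Thus $s_+^2=\overline{s_K^2}$ and $r_+=\overline{r_Ks_K}/s_+$. Put $u_k=x_k/s_k$ and

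$$y_k=r_k-\beta r_{k-1}=\alpha u_k-\beta r_{k-1}(1-s_{k-1}/s_k).$$

Let $G_n=\nabla F(\widetilde{\mathbf w}_n)$. We write $G$ for a block of $G_n$, $f_k$ for the same block of $\nabla F(\mathbf w_{k-1})$, and $e_k=f_k-G$.

Reveal the mini-batches in the order of round, then learner, then step. Let $\mathbb E'$ condition on everything before the current mini-batch. Let $\mathbb E_n$ condition on the start of round $n$, including $B_n$. Under $\mathbb E_n$ the learners are independent and identically distributed. Define

$$q_k^2=\mathbb E'|x_k|^2,\qquad \tilde s_k^2=s_{k-1}^2+\theta q_k^2,\qquad a_k=|r_{k-1}|^2+\mathbb E'|u_k|^2,$$

$$\Gamma^2=\mathbb E_n\sum_k|x_k|^2,\qquad \hat s^2=s_0^2+\theta\Gamma^2,\qquad U=\mathbb E_n|r_K|^2 .$$

With $\mathsf S$ denoting the sum $\frac1P\sum_{n,j,k,i}$, set

$$A=\mathsf S\big(|u_k|^2+|r_k|^2+a_k+\mathbb E_n|r_k|^2\big),\qquad R=\mathsf S\big(|e_k|^2+\mathbb E_n|e_k|^2\big),$$

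$$\mu=\mathsf S|\mathbb E'y_k|^2,\qquad g_*^2=\sigma^2+\rho\max_n\|G_n\|^2+\rho R/K .$$

Assumptions 1 and 4 and the Cauchy–Schwarz inequality give

$$R\le L^2\gamma^2K^2A,\qquad \mu+\mathsf S|y_k|^2\lesssim A,\qquad \sum_iq_k^2\lesssim g_*^2+\rho\sum_i|e_k|^2,\qquad \sum_i\Gamma^2\lesssim Kg_*^2 .\tag{2}$$

For a random variable $X$, write $[X]_q=(\mathbb E|X|^q)^{1/q}$ and $[X]=[X]_2$. Note that $[\sqrt{XX'}]\le\sqrt{[X][X']}$.

We use two martingale inequalities. For nonnegative $X_t$ and $q\ge1$, the dual Doob inequality [10] states

$$\Big[\sum_t\mathbb E_{t-1}X_t\Big]_q\le q\Big[\sum_tX_t\Big]_q .\tag{3}$$

For bounded adapted vectors $X_t$ in any Euclidean space, Burkholder's inequality with exponent four [2], followed by (3), gives

$$\Big[\Big\|\sum_t(X_t-\mathbb E_{t-1}X_t)\Big\|^2\Big]\lesssim\Big[\sum_t\|X_t\|^2\Big].\tag{4}$$

The constant in (4) does not depend on the dimension.

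**Lemma 1.** *Let $\ell=\sum_i\log(s_i^2/\epsilon^2)$, evaluated after the last averaging. On every sample path,*

$$|u_k|^2+|r_k|^2+a_k\lesssim T,\qquad A\lesssim bT^2,\qquad \|\nabla F\|^2\lesssim L\Delta+bL^2\gamma^2T^3\ \text{ at all iterates}.\tag{5}$$

*Moreover, $[\ell]_q\lesssim D$ and $[A]_q\lesssim qTD$ for $1\le q\le6\iota$.*

*Proof.* We have $|u_k|^2\le T$ and $|r_k|\le\beta|r_{k-1}|+\alpha|u_k|$. Cauchy–Schwarz then gives

$$|r_k|^2\le\beta|r_{k-1}|^2+\frac{\alpha^2}{1-\beta}|u_k|^2,\qquad |r_+|^2\le\overline{|r_K|^2}.$$

Hence $|r_k|^2\lesssim T$, and all iterates lie within $C\gamma\sqrt{bT^3}$ of $\widetilde{\mathbf w}_1$. Together with $\|\nabla F\|^2\le2L(F-F^*)$, this proves (5).

Summing the same recursion gives $\mathsf S(|r_{k-1}|^2+|r_k|^2)\lesssim\mathsf S|u_k|^2$. Next, $\theta|u_k|^2\le\log(s_k^2/s_{k-1}^2)$, and $\overline{\log s_K^2}\le\log s_+^2$ by concavity. The logarithms therefore telescope across rounds, and $\mathsf S|u_k|^2\le T\ell$.

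By (5) and Assumption 4,

$$\mathbb Ee^{\ell/b}\le1+\theta\,\mathbb E\,\mathsf S|x_k|^2/\epsilon^2\lesssim e^{3\iota}.$$

Markov's inequality gives $[\ell]_q\lesssim b(\iota+q)$. Applying (3) to the conditional expectations in $A$ finishes the proof. □

### C. A descent inequality

Let $\mathbf z_n=\widetilde{\mathbf w}_n-\frac{\gamma\beta}{1-\beta}r_0$, where $r_0$ is the full vector at the start of round $n$. With $J=r_+-\overline{r_K}$, summing the definition of $y_k$ gives

$$\mathbf z_{n+1}-\mathbf z_n=-\frac\gamma{1-\beta}\Big(\overline{\textstyle\sum_ky_k}+\beta J\Big).\tag{6}$$

We track the following nonnegative variables, all of which are bounded by (5):

$$Y=\max_{n\le N+1}\big(F(\mathbf z_n)-F^*\big),\qquad Q=\gamma\,\mathsf S\frac{|f_k|^2}{\tilde s_k},\qquad \hat Q=\gamma K\sum_{n,i}\frac{|G|^2}{\hat s+L\gamma K},$$

$$Z=L\gamma^2\sum_{n,i}\Big(\big|\overline{\textstyle\sum_ky_k}\big|^2+|\overline{r_K}|^2+|r_+|^2\Big),\qquad \Theta=\gamma\,\mathsf S\frac{\theta q_k^2a_k}{\tilde s_k}+\frac\gamma K\sum_{n,i}(\hat s+L\gamma K)\frac{\theta\Gamma^2U}{\hat s^2}.$$

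Here $Q$ and $\hat Q$ measure progress, $Z$ is the second-order error, and $\Theta$ is the bias caused by normalization. Smoothness gives

$$\max_n\|G_n\|^2\lesssim L(Y+Z).\tag{7}$$

**Lemma 2.** *We have $\gamma\epsilon\mu\lesssim Q+\Theta$, and*

$$[Y]+[Q]+[\hat Q]\lesssim\Delta+\frac{L\gamma^2TD}P+[Z]+[\Theta]+\gamma\sqrt{[R][\mu]}+\frac{\gamma[R]}{\epsilon+L\gamma K}.$$

*Proof.* We first bound the bias of a local step. Observe that $u_k-x_k/\tilde s_k=u_k(\tilde s_k-s_k)/\tilde s_k$ and

$$\mathbb E'(\tilde s_k-s_k)^2\le\mathbb E'|\tilde s_k^2-s_k^2|\le2\theta q_k^2 .$$

Jensen's inequality gives $\mathbb E'(1-s_{k-1}/s_k)\le\theta q_k^2/\tilde s_k^2\le\sqrt\theta q_k/\tilde s_k$. Since $\mathbb E'x_k=\kappa f_k$, it follows that

$$\big|\mathbb E'y_k-\alpha\kappa f_k/\tilde s_k\big|\le3\sqrt{\theta q_k^2a_k}\,/\tilde s_k .$$

This proves the first claim. It also gives

$$\langle G,\mathbb E'y_k\rangle\ge\frac{\alpha|f_k|^2}{2\tilde s_k}-C\frac{\theta q_k^2a_k}{\tilde s_k}-|e_k||\mathbb E'y_k|.\tag{8}$$

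Next we bound the bias of averaging. We have $J=\overline{r_K(s_K-s_+)}/s_+$ and

$$\overline{(s_K-s_+)^2}=2s_+(s_+-\overline{s_K})\le2(s_+^2-s_0^2).$$

As $\mathbb E_ns_+^2=\hat s^2$, Cauchy–Schwarz and Jensen yield

$$|\mathbb E_nJ|^2\le2U\,\mathbb E_n(1-s_0^2/s_+^2)\le2\theta\Gamma^2U/\hat s^2 .\tag{9}$$

By smoothness,

$$F(\mathbf z_{n+1})-F(\mathbf z_n)\le\langle G_n,\mathbf z_{n+1}-\mathbf z_n\rangle+L\|\mathbf z_{n+1}-\mathbf z_n\|^2+L\|\mathbf z_n-\widetilde{\mathbf w}_n\|^2 .$$

Insert (6), (8) and (9), and sum up to an arbitrary round. This gives

$$Y+Q\lesssim\Delta+Z+\Theta+\gamma\sqrt{R\mu}+\sqrt{\hat Q\Theta}+\mathcal M .\tag{10}$$

Here $\mathcal M$ is the sum of the maximal absolute values of two martingales. Their increments, in full vectors, are $\frac\gamma P\langle G_n,y_k-\mathbb E'y_k\rangle$ and $\gamma\langle G_n,J-\mathbb E_nJ\rangle$. Doob's inequality, (7) and Lemma 1 give

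$$[\mathcal M]^2\lesssim\mathbb E\Big(\max_n\|G_n\|^2\Big(\frac{\gamma^2A}P+\frac ZL\Big)\Big)\lesssim([Y]+[Z])\Big(\frac{L\gamma^2TD}P+[Z]\Big).$$

It remains to compare $\hat Q$ with $Q$. Since $\mathbb E_n\tilde s_k^2\le\hat s^2$, the event $\tilde s_k\le2\hat s$ has conditional probability at least $3/4$. On this event $|G|^2\le4\hat s|f_k|^2/\tilde s_k+2|e_k|^2$. Take $\mathbb E_n$, divide by $\hat s+L\gamma K$, sum, and use (3). The result is

$$[\hat Q]\lesssim[Q]+\gamma[R]/(\epsilon+L\gamma K).$$

Take norms in (10). Young's inequality absorbs $[Y]$ and $[\hat Q]$ from the square roots. □

### D. Variance reduction by averaging

**Lemma 3.**

$$[R]\lesssim L^2\gamma^2\big(KTD+K^2[\mu]\big),\qquad [Z]\lesssim L\gamma^2\Big(\frac{TD}P+K[\mu]+\frac{K\theta[g_*^2A]}{\epsilon^2}\Big).$$

*Proof.* Unrolling $r_k=\beta r_{k-1}+y_k$ gives

$$w_{k-1}-w_0=-\gamma\Big(c_{k,0}\,r_0+\sum_{1\le l<k}c_{k,l}\,y_l\Big),\qquad 0\le c_{k,l}\le\frac1{1-\beta},$$

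with deterministic coefficients. Split each $y_l$ into $\mathbb E'y_l$ and a centered part. In $\gamma^{-2}\,\mathsf S|w_{k-1}-w_0|^2$, the terms $r_0$ contribute at most $CKA$, and the conditional means at most $CK^2\mu$.

Stack the centered sums over all $(n,j,k,i)$ into one vector and scale it by $P^{-1/2}$. Each $y_l$ occurs in at most $K$ entries. By (4), the contribution of this vector has norm at most $CK[A]$. Assumption 1 and (3) now give the bound on $[R]$.

In the same way, for deterministic $c_k\in[0,1]$, stacking over $(n,i)$ and applying (4) to the increments $c_ky_k/P$ gives

$$\Big[\sum_{n,i}\big|\overline{\textstyle\sum_kc_ky_k}\big|^2\Big]\lesssim\frac{TD}P+K[\mu].\tag{11}$$

To control $r_+$, we build the averaged denominator one learner at a time. Set

$$\tau_j^2=s_0^2+\frac1P\sum_{l\le j}\big((s_K^l)^2-s_0^2\big),\qquad \omega^j=\frac{|r_K^j|\,(s_K^j-s_0)}{\tau_j}.$$

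We have $\tau_j\le\tau_P=s_+$ and $r_+=\overline{r_K}\,s_0/s_++\overline{r_K(s_K-s_0)}/s_+$. Therefore

$$|r_+|\le|\overline{r_K}|+\overline\omega,\qquad |\overline{r_K}|\le\beta|r_0|+\big|\overline{\textstyle\sum_k\beta^{K-k}y_k}\big| .\tag{12}$$

By (5), $(\omega^j)^2\lesssim TP(\tau_j^2-\tau_{j-1}^2)/\tau_j^2$. Telescoping logarithms over learners and rounds gives $\sum_{n,i}\overline{\omega^2}\lesssim T\ell$.

Learner $j$ is conditionally independent of the earlier learners in its round, and $\tau_j\ge\epsilon$. So the mean of $\omega^j$, given everything before learner $j$, is at most $\sqrt{U\theta\Gamma^2}/\epsilon$. Apply (4) to the increments $\omega^j/P$, stacked over $(n,i)$, and use (2):

$$\Big[\sum_{n,i}\overline\omega^{\,2}\Big]\lesssim\frac{TD}P+\frac{K\theta[g_*^2A]}{\epsilon^2}.\tag{13}$$

The vector $r_0$ is zero in the first round and equals the previous $r_+$ afterwards. Since $\beta\le\sqrt{\beta_1}<1$, Minkowski's inequality over $(n,i)$ turns (12) into

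$$\sum_{n,i}\big(|r_+|^2+|\overline{r_K}|^2\big)\lesssim\sum_{n,i}\Big(\big|\overline{\textstyle\sum_k\beta^{K-k}y_k}\big|^2+\overline\omega^{\,2}\Big).$$

Combining this with (11) and (13) proves the bound on $[Z]$. □

### E. Proof of Theorem 1

Let $E_0=\gamma TW$. We first show that $[\hat Q]\lesssim E_0$ in both cases.

*Case (a).* Cauchy–Schwarz gives $Z\lesssim L\gamma^2KA$. By (2) and Lemma 1, every term on the right of Lemma 2 other than $[\Theta]$ is at most $CE_0$.

For $\Theta$, use $\sqrt\theta q_k\le\tilde s_k$ and $\sqrt\theta\,\Gamma\le\hat s$. By (2) and $\theta a_k\lesssim1$,

$$\sum_i\sqrt\theta\,q_ka_k\le\Big(\sum_iq_k^2\Big)^{1/2}\Big(\theta\sum_ia_k^2\Big)^{1/2}\lesssim g_*\sqrt\theta\sum_ia_k+\Big(\rho\sum_i|e_k|^2\sum_ia_k\Big)^{1/2}.$$

Summing, and bounding the second part of $\Theta$ by (2), we get

$$\Theta\lesssim\gamma\sqrt\theta\,g_*A+\sqrt\rho\,L\gamma^2KA .$$

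By (2) and (7), $g_*^2\lesssim\sigma^2+\rho L(Y+L\gamma^2KA)$. Also

$$[\rho L\gamma^2\theta A^2]\lesssim\rho L\gamma^2TD^2\le E_0 .$$

Hence $[\Theta]\lesssim E_0+\sqrt{E_0[Y]}$, and Lemma 2 gives $[\hat Q]\lesssim E_0$.

*Case (b).* Put $h=L\gamma K'/\epsilon\le c\le1$ and

$$R'=\frac{K'\gamma}{K\epsilon}R,\qquad \Theta'=\frac\gamma\epsilon\theta g_*^2A+R',\qquad \Omega=[Y]+[Q]+[\hat Q]+[Z]+[\Theta'].$$

By (2) and (5),

$$\sum_i\theta a_kq_k^2\le\max_i(\theta a_k)\sum_iq_k^2\lesssim\theta g_*^2\sum_ia_k+\rho\sum_i|e_k|^2 .$$

Since $\rho\le K'/K$ and $L\gamma K\le\epsilon\le\hat s$, it follows that $\Theta\lesssim\Theta'$. Lemma 2 then gives $\gamma\epsilon[\mu]\lesssim\Omega$, and Lemma 3 gives

$$[R']+[Z]\lesssim E_0+h\Omega .$$

The remaining part of $\Theta'$ is

$$\frac{\gamma\sigma^2}\epsilon\theta A+\frac\gamma\epsilon\rho\theta A\Big(\max_n\|G_n\|^2+\frac RK\Big).$$

The first summand has norm at most $CE_0$. For the second, let $\mathcal B=\{A>e[A]_{6\iota}\}$, which has probability at most $e^{-6\iota}$.

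Outside $\mathcal B$, Lemma 1 gives $\rho\theta A\lesssim K'$. By (7), the summand is then at most $C(h(Y+Z)+R')$. On $\mathcal B$, (2) and (5) bound it by $Chb^2T^3(\Delta+L\gamma^2T)$. As $b^2T^3\le e^{3\iota}$, this event adds at most $CE_0$ to the norm.

Thus $[\Theta']\lesssim E_0+h\Omega$. Since $\gamma\sqrt{[R][\mu]}\lesssim\sqrt{[R']\,\Omega}$, Lemma 2 yields

$$\Omega\lesssim E_0+h\Omega+\sqrt{(E_0+h\Omega)\,\Omega}.$$

For small enough $c$, this forces $\Omega\lesssim E_0$.

*Removing the weights.* Let $\hat S=\max_{n,i}\hat s$. Then $\gamma K\sum_n\|G_n\|^2\le\hat Q(\hat S+L\gamma K)$, so

$$\mathcal E\lesssim W\big([\hat S]+L\gamma K\big).$$

By Assumption 4,

$$[\hat S]^2\le\epsilon^2+2\theta\,\mathbb E\,\mathsf S|x_k|^2\lesssim\epsilon^2+\bar\sigma^2+\rho\mathcal E+\rho[R]/T .$$

In case (a), $L\gamma K\le W$ and $\rho[R]/T\lesssim W^2$. In case (b), $L\gamma K\le\epsilon$ and $\rho[R]/T\le\epsilon[R']/(\gamma T)\lesssim\epsilon W$. In both cases

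$$\mathcal E\lesssim W\big(\epsilon+\bar\sigma+W+\sqrt{\rho\mathcal E}\big).$$

Since $\mathcal E$ is finite by (5), the theorem follows. □

## IV. Matching lower bounds

Consider Algorithm 1 with one block per coordinate, $B_n=1$ and $0<\epsilon\le1$. Let $\mathcal E^*(\gamma)$ be the supremum of $\mathcal E$ over all problems with

$$L=1,\qquad\Delta\le1,\qquad M=3,\qquad M_V=0,\qquad d\le15\log(4T).$$

As is customary for lower bounds (e.g., see [1]), the stochastic gradient may be any estimator that satisfies Assumptions 3 and 4. On this class, $D$ and $K'/K$ are polylogarithmic.

**Theorem 2.** *There are constants $K_0$ and $C_1$ such that the following hold for $K\ge K_0$, $N\ge2$ and $P\ge2$.*

*(a) If $\gamma K\ge C_1\epsilon\log^2T$, then*

$$\mathcal E^*(\gamma)\ge\frac c{\log^4T}\min\Big\{1,\ \frac1{\gamma T}+\gamma K\Big\}.$$

*(b) Otherwise,*

$$\mathcal E^*(\gamma)\ge\frac c{\log^4T}\min\Big\{1,\ \frac1{\gamma T}+\frac\gamma P+\frac{\gamma^2K}\epsilon\Big\}.$$

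We give one example for each term. Symbols from the proofs in Section III are reused with new meanings. The constant $K_0$ is chosen last, so $K$ and $T$ are large compared with all other constants. We call round $n$ *late* if $(n-1)K\ge T/2$. At least $N/3$ rounds are late.

### A. A noisy coordinate

Every example has a coordinate $z$ that starts at $0$ and satisfies $|\partial_zF|\le G\le1/2$. Its stochastic gradient is $\pm1$, with mean $\partial_zF$. Its second moment $v_t=1-\beta_2^t(1-\epsilon^2)$ is therefore deterministic, nondecreasing, and in $[t/(2T),1]$.

The mean of $z$ over the learners is

$$\bar z_t=-\gamma\sum_{l\le t}c_{t,l}\,\bar g_l,\qquad \alpha\le c_{t,l}\le\sqrt{2T/l},$$

with deterministic coefficients. Separating the conditional means gives

$$\bar z_t=z'+z'',\qquad |z'|\le3\gamma TG,\qquad \mathbb E(z'')^2\le2\gamma^2T\log(eT).\tag{14}$$

*Example 1 (for $\gamma\le T^{-1/4}$).* Take $G^2=0.01\min\{1,1/(\gamma T)\}$ and

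$$F'(z)=\min\{G,\ (z+G+1/(2G))_+\}.$$

Then $\Delta\le1$. Since $\gamma\log(eT)\le2$, (14) gives $G\,\mathbb E|\bar z_t|\le1/4$. So $F'(\bar z_t)=G$ with probability at least $1/2$, and $\mathcal E\ge G^2/2$.

*Example 2 (for $T^{-1/2}\le\gamma\le1$).* Let $F'(z)$ be $z$ clipped to $[-G,G]$, where $G=c_2\sqrt{\gamma/P}$. Let $t$ be the starting time of a late round, and condition on time $t-\tau$, where $\tau=\lceil1/\gamma\rceil\le T/4$.

Then $\bar z_t$ is the sum of a known number $z_0$, a drift of size at most $6G$, and a martingale $\mathcal M$. The martingale has $P\tau$ increments, each bounded by $6\gamma/P$ and of conditional variance at least $c\gamma^2/P^2$. Hence $\mathbb E\mathcal M^2\ge c\gamma/P$ and $\mathbb E\mathcal M^4\le C(\gamma/P)^2$.

The Paley–Zygmund inequality, applied to $(z_0+\mathcal M)^2$, shows that $|z_0+\mathcal M|\ge c\sqrt{\gamma/P}$ with probability at least $c$, uniformly in $z_0$. For small $c_2$ this event implies $|\bar z_t|\ge G$. Thus $\mathcal E\ge c\gamma/P$.

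In the remaining examples, other coordinates $\mathbf x$ move uphill, and this sustains a large gradient along $z$.

**Lemma 4.** *Let $\nabla F_0$ be $\frac12$-Lipschitz and $\nabla q$ be $\frac14$-Lipschitz. At the initial point, let $F_0-\inf F_0\le1$ and $q=0$. Suppose*

$$\max\{T^{-3/4},1/(\gamma T)\}\le G^2\le\tfrac14,\qquad q_0:=4\big(G^2+\sup\|\nabla q\|^2\big)\lesssim\gamma TG^2 .$$

*Define*

$$F(\mathbf x,z)=F_0(\mathbf x)+\Psi\big(q(\mathbf x)+Gz\big),\qquad \Psi(0)=0,\qquad \Psi'(u)=\min\{1,u_+/q_0\}.$$

*Then $L\le1$ and $\Delta\le1$. If $q\ge6\gamma TG^2$ with probability at least $c$ at the start of every late round, then $\mathcal E\gtrsim G^2$.*

*Proof.* The Lipschitz constant of $\nabla F$ is at most $\frac12+\frac14+\frac14$, and $\Psi\ge0$. By (14) and Chebyshev's inequality, $\bar z_t\ge-5\gamma TG$ except with probability $T^{-1/4}\log(eT)\le c/2$. So with probability at least $c/2$, the argument of $\Psi$ is at least $\gamma TG^2$. In that case $\partial_zF=G\Psi'\gtrsim G$. □

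### B. Drift between averaging steps

The next example adapts the idea of transport by state-dependent diffusion [3]. A related bias of local SGD on convex objectives is studied in [12].

*Example 3.* Let $\mathbf x\in\mathbb R^2$ and $\phi=(x_1+x_2)/2$. Set

$$r=\frac{20}{\sqrt K},\qquad a=\min\Big\{\frac{\epsilon r}{100},\frac\gamma r\Big\},\qquad \varphi=\frac{r\phi}\gamma,\qquad p=\frac12+\frac14\sin\varphi .$$

Take $F_0=f(\phi)$ with $f'(\phi)=a(p\sin\varphi-\frac18)$. Then $f$ is periodic and $\nabla F_0$ is $\frac38$-Lipschitz. Start at a minimizer $\phi_0$ of $f$, and put

$$q=\frac a{16}(\phi-\phi_0),\qquad G^2=10^{-5}\frac{a^2}\epsilon\ge c\min\Big\{\frac{\gamma^2K}\epsilon,\frac\epsilon K\Big\}.$$

Assume that $G^2\ge\max\{T^{-3/4},1/(\gamma T)\}$. Then $q_0\lesssim G^2\le\gamma TG^2$, and we define $F$ by Lemma 4.

Both partial derivatives in $\mathbf x$ equal $\epsilon\lambda$, where

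$$|\lambda|\le\frac a{2\epsilon}\le\frac14,\qquad \lambda\le\frac a{2\epsilon}\Big(p\sin\varphi-\frac1{16}\Big).$$

The stochastic gradient in $\mathbf x$ is $\pm\epsilon(1,1)$ with probabilities $(p\pm\lambda)/2$. It is $\epsilon(1,-1)$ or $\epsilon(-1,1)$ with probability $(1-p)/2$ each. This estimator is unbiased, has variance at most $2$, and keeps $v=\epsilon^2$ on both coordinates.

Let $\chi=(g_1+g_2)/(2\epsilon)\in\{0,\pm1\}$, so that $\mathbb E'\chi=\lambda$ and $\mathbb E'\chi^2=p$. Let $\mu=(m_1+m_2)/(2\epsilon)\in[-1,1]$. The shifted phase $\zeta=\varphi-r\beta_1\mu/\alpha$ changes by exactly $-r\chi$ in a local step, and $|\zeta-\varphi|\le r/\alpha$. Taylor expansion gives

$$p\sin\varphi\le\frac2{r^2}\,\mathbb E'\big(\sin\zeta-\sin(\zeta-r\chi)\big)+\frac a{\epsilon r}+\frac{2r}\alpha .$$

The first term telescopes within a round. The average of $\mathbb E(p\sin\varphi)$ over a round is therefore at most

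$$\frac4{r^2K}+\frac a{\epsilon r}+\frac{2r}\alpha\le0.03,$$

and the average of $\mathbb E\lambda$ is at most $-a/(64\epsilon)$.

At an averaging time $t$,

$$\phi_t-\phi_0=-\gamma\sum_{l\le t}\bar\chi_l+\frac{\gamma\beta_1}\alpha\bar\mu_t,\qquad |\mathbb E\bar\mu_t|\le\frac a{2\epsilon}.$$

For $t\ge T/2$ this gives $\mathbb E(\phi_t-\phi_0)\ge\gamma Ta/(200\epsilon)$, so $\mathbb Eq\ge12\gamma TG^2$. Separating drift from martingale also gives

$$\mathbb Eq^2\lesssim a^2\gamma^2(T^2a^2/\epsilon^2+T)\lesssim(\gamma TG^2)^2 .$$

By Paley–Zygmund, $q\ge6\gamma TG^2$ with probability at least $c$. Lemma 4 yields $\mathcal E\gtrsim G^2$.

### C. Averaging across a barrier

In the last example the learners spread out in every round. Their average then lands beyond a barrier that none of them has touched. Changing an objective away from the queried points is a standard lower-bound device (e.g., see [8]). Here the room for the change is created by averaging.

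*Example 4 (for $\gamma K\ge C_1\epsilon\log^2T$).* With a small constant $c_3$, set

$$I=\lceil13\log(4T)\rceil,\quad h=\frac{16\log K}{\alpha K},\quad S=\frac1{4h},\quad \gamma_0^2=\frac{c_3\gamma}{KI}\min\{1,\gamma K\},\quad \epsilon_0=\frac{\epsilon\gamma_0}\gamma .$$

Note that $\epsilon_0^2\le\epsilon^2/I$. Write $\mathbf x=\gamma_0(X,Y_1,\dots,Y_I)$, start at $\mathbf x=0$, and let $F_0=\gamma_0\epsilon_0\Phi(X,Y)$.

Measure gradients and momenta in units of $\epsilon_0$. As long as the gradient entries of a coordinate are at most $1$ in modulus, its $v$ stays in $[\epsilon^2/4,\epsilon^2]$. In the variables $(X,Y)$, the coordinate then moves by $-\nu\mu$ per step, where $\mu\in[-1,1]$ is its updated momentum and $\nu\in[1,2]$.

The coordinate $X$ serves as a clock. Let $X_t$ be the deterministic trajectory of a coordinate whose gradient is always $-1$. Its increments lie in $[\alpha,2]$.

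*The objective.* Let $U_0$ and $U_1$ be even functions that vanish at $0$, and let $\delta=\alpha/8$. For $u\ge0$ put

$$U_0'(u)=h\min\{u,(4S-u)_+\},\qquad U_1'(u)=\begin{cases}hu,&u\le\delta,\\-h\min\{u,(S-u)_+\},&u\ge2\delta,\end{cases}$$

with $U_1'$ linear in between. Thus $U_0$ attracts to $0$, $U_1$ pushes points outside $[-2\delta,2\delta]$ toward $\pm S$, and the two agree on $[-\delta,\delta]$. Both satisfy $|U|\lesssim S$, $|U'|\le\frac12$ and $|U''|\lesssim1/S$.

Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Let

$$\pi(Y)=2\chi\Big(\frac{20\|Y\|^2}{IS^2}-17\Big)-1 .$$

Then $\pi=-1$ when $\|Y\|^2\le0.8IS^2$, and $\pi=1$ when $\|Y\|^2\ge0.9IS^2$. With $\omega=\alpha K/100$, define for $1\le n\le N$ a barrier and a switch:

$$H_n=\chi\Big(\frac{X-X_{nK}}\omega-\pi(Y)\Big),\qquad V_n=\chi\Big(\frac{X-X_{(n-1)K+\lfloor K/3\rfloor}}\omega\Big).$$

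Let $\psi(X)=X$ for $X\le X_T$. Beyond $X_T$, let $\psi'$ decrease linearly to zero over a length $K$ and then stay zero. Define

$$\Phi=\sum_iU_0(Y_i)+\sum_n(V_n-H_n)\sum_i(U_1-U_0)(Y_i)+\sum_n\big(X_{nK}-X_{(n-1)K}\big)H_n-\psi(X),$$

$$q=\lambda\sum_nH_n,\qquad \lambda=c_4(\gamma_0S)^2,\qquad G^2=\frac\lambda{12\gamma K}\ge\frac{c\min\{1,\gamma K\}}{\log^3T}.$$

Assume again that $G^2\ge\max\{T^{-3/4},1/(\gamma T)\}$, and define $F$ by Lemma 4.

The gradient in $\mathbf x$ is exact except when $X=X_{(n-1)K+\lfloor K/2\rfloor}$ for some $n$. At those points each $Y_i$ entry receives the extra term $-\xi_i/2$, in units of $\epsilon_0$, where the $\xi_i$ are independent uniform signs. This noise has variance $I\epsilon_0^2/4\le1$.

*The hypotheses of Lemma 4.* The functions $V_1,H_1,V_2,H_2,\dots$ rise from $0$ to $1$ on disjoint intervals of $X$, in this order. Their gradients are $O(1/S)$ and their Hessians are $O(1/S^2)$. It follows that

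$$\mathrm{Lip}(\nabla\Phi)\lesssim\frac IS+\frac K{S^2}\lesssim\frac{\log^2T}K .$$

So $\mathrm{Lip}(\nabla F_0)\lesssim\epsilon\log^2T/(\gamma K)$, which is at most $\frac12$ for large $C_1$.

The last two terms of $\Phi$ sum to at least $-CK$. Hence $\Phi\ge-CIK$, while $\Phi(0)=0$. This gives $F_0(0)-\inf F_0\le Cc_3\le1$. For small $c_4$, we also have $\mathrm{Lip}(\nabla q)\le\frac14$, $G\le\frac12$, and $\|\nabla q\|^2\lesssim\lambda\lesssim\gamma TG^2$.

*One round.* Call round $n$ *regular* if three conditions hold at its start:

- All earlier gradient entries for $X$ were $-1$.
- All earlier gradient entries for $Y$ were at most $1$ in modulus.
- $|Y_i|\le1.01S$ for all $i$, and $\|Y\|\le0.85S\sqrt I$.

Round 1 is regular. We follow one learner through a regular round, by induction on its steps. At each query we verify that $H_l=1$ for $l<n$, that $H_l=0$ for $l\ge n$, and that $\partial_X\Phi=-1$. The gradients of all $H_l$ vanish at such points, so $\Psi$ exerts no force on $\mathbf x$. Given the position of the clock, the claims about the $H_l$ require only that $\pi=-1$ during the first $K/50$ steps and $\pi=1$ during the last $K/50$ steps.

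Until the noise is applied, the gradient of $Y_i$ is $hY_i$. With $e=\mu-hY_i$, a step is

$$Y_i\leftarrow(1-\nu h)Y_i-\nu\beta_1e,\qquad e\leftarrow\beta_1e+\nu h(hY_i+\beta_1e),$$

with the old values on the right. Since $h\le\alpha/8$ and $\nu\in[1,2]$, the quantity $|Y_i|+\frac4\alpha|e|$ contracts by a factor of $1-h/2$ or better. Initially it is at most $|Y_i|+8/\alpha\le|Y_i|+0.01S$.

Therefore $|Y_i|\le2S$ and $\|Y\|\le0.86S\sqrt I$ throughout this phase, so $\pi=-1$. After $K/4$ steps, $|Y_i|$ and $|\mu|$ are at most $1/K$. The switch $V_n$ turns on after that time, while $U_1-U_0$ vanishes near every $Y_i$. It thus affects neither $Y$ nor the clock.

After the noisy step, $\xi_i\mu<0$ and $\xi_iY_i\ge\alpha/2-2/K\ge2\delta$. The potential is now $U_1$, so these inequalities persist. Each further step increases $\xi_iY_i$ by at least

$$\alpha h\min\{\xi_iY_i,\ (S-\xi_iY_i)_+\}.$$

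Since $\alpha hK=16\log K$, the value $\xi_iY_i$ reaches $S/2$ within $\lceil K/4\rceil$ steps and $0.99S$ within $\lceil K/8\rceil$ more. The gradient vanishes beyond $S$, so the overshoot is at most $4/\alpha$. During the last $K/10$ steps we therefore have

$$|Y_i-\xi_iS|\le0.01S\quad\text{for all }i,$$

and $\pi=1$. This completes the induction over the round.

*Averaging.* After averaging, $|Y_i|\le(|\bar\xi_i|+0.01)S$. The variables $\bar\xi_i^{\,2}\in[0,1]$ are independent and have mean $1/P\le1/2$. By Hoeffding's inequality, their average is at most $0.7$ except with probability $e^{-0.08I}\le1/(4T)$. As $\sqrt{0.7}+0.01<0.85$, the next round is then regular.

So all rounds are regular with probability at least $3/4$. On that event, at the start of every late round,

$$q=\lambda(n-1)\ge\lambda N/2=6\gamma TG^2 .$$

Lemma 4 yields $\mathcal E\gtrsim G^2$.

### D. Proof of Theorem 2

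Take $G$ from Example 4 in case (a) and from Example 3 in case (b). Then $G^2\log^4T$ is at least $c\min\{1,\gamma K\}$ in case (a), and at least $c\gamma^2K/\epsilon$ in case (b). In both cases $G^2\ge c\min\{1,\gamma\}^2/\log^4T$. Consequently,

$$\gamma>T^{-1/4}\quad\text{implies}\quad G^2\ge T^{-3/4}\ge1/(\gamma T).$$

If $G^2<1/(\gamma T)$, then $\gamma\le T^{-1/4}$ and Example 1 applies. Otherwise $G^2\ge T^{-3/4}$ on either side of $\gamma=T^{-1/4}$, and Example 3 or 4 applies. In all cases,

$$\mathcal E^*(\gamma)\gtrsim\max\big\{G^2,\ \min\{1,1/(\gamma T)\}\big\}.$$

Example 2 supplies the term $\gamma/P$ when $T^{-1/2}\le\gamma\le1$. For smaller $\gamma$, that term is at most $1/(\gamma T)$. For $\gamma>1$, we already have $G^2\ge c/\log^4T$. □

## V. Discussion on speedups

On the class of Section IV, the last term of $W$ in each part of Theorem 1 is dominated by the others, up to logarithms. The two theorems therefore agree up to logarithms whenever $W\le1$, except in a window of polylogarithmic ratio around $\gamma=\epsilon/K$. Just below the window, the error caused by the stepsize is about $\gamma$. Just above it, that error is about $\gamma K$.

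The window does not affect the tuned rate. Below, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(eT/\epsilon)$.

**Corollary 1.** *For $K\ge K_0$, $N\ge2$, $P\ge2$ and $0<\epsilon\le1$,*

$$\inf_{\gamma>0}\mathcal E^*(\gamma)=\widetilde\Theta\Big(\min\Big\{\frac1{\sqrt N},\ \ \frac1{\sqrt{PKN}}+\frac1{(\epsilon KN^2)^{1/3}}+\frac1{\epsilon N}\Big\}\Big).$$

*Proof.* Theorem 1(a) with $\gamma=1/(K\sqrt N)$ gives the first expression. When the second expression is smaller, use Theorem 1(b) with

$$\gamma=\min\Big\{\sqrt{\frac PT},\ \Big(\frac\epsilon{KT}\Big)^{1/3},\ \frac{c\,\epsilon}{K\log^3(eT/\epsilon)}\Big\}.$$

For the lower bound, $1/(\gamma T)+\gamma K\ge2/\sqrt N$ settles case (a) of Theorem 2. In case (b), the arithmetic–geometric mean inequality gives the terms $(PT)^{-1/2}$ and $(K/(\epsilon T^2))^{1/3}$. The restriction on $\gamma$ gives $1/(\gamma T)\ge1/(C_1\epsilon N\log^2T)$. □

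For a fixed number of steps $T$, the rate is $\widetilde O((PT)^{-1/2})$ as long as $K\le\epsilon\sqrt{T/P^3}$. This is linear speedup, and sparser communication costs nothing up to that interval. The problem constants need not be known to obtain it. For any fixed problem satisfying Assumptions 1–4, take $\epsilon=1$ and $\gamma=\sqrt{P/T}$. If $K^2P^3\le T^{1-\delta}$ for a fixed $\delta>0$, then Theorem 1(b) applies for all large $T$ and gives the same rate.

The behavior is different when $\epsilon\le N^{-1/2}$. The rate is then $\widetilde\Theta(N^{-1/2})$, so neither more learners nor more local steps improve the worst case. By Theorem 1(a) with $P=K=1$, one learner taking the same $T$ steps achieves $\widetilde O((KN)^{-1/2})$, averaged over its iterates. In this regime model averaging loses a factor of $\sqrt K$ against using a single learner.

## VI. Conclusion and future work

The convergence guarantee of [6] extends to averaged Adam states and adaptive batch sizes, and it no longer needs a condition on the stepsize. For $P\ge2$ and $K\ge K_0$, the resulting tuned rate is tight in $N$, $K$, $P$ and $\epsilon$, up to logarithms. It ranges from linear speedup to a polynomial slowdown.

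Our analysis fixes $\beta_1$ and takes $\beta_2=1-1/T$. The lower bounds use unit batches and do not settle the dependence on $b$ or $M_V$. These dependences, a constant $\beta_2$, and the shape of the transition inside the logarithmic window are left for future work.
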